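\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Pro}{P}

\begin{document}

\title{On angles and error bounds for hyperbolicity cones}
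\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two closed subspaces have a positive Friedrichs angle exactly when the sum of their orthogonal complements is closed, and exactly when they satisfy a Lipschitz error bound. For convex cones these properties separate, even in finite dimensions, and one is led to ask for the best exponent in a H\"older error bound.

We determine all exponents that occur for two hyperbolicity cones in a Euclidean space whose degrees add up to at most $r$. They form an explicit finite set that does not depend on the dimension. Each is attained by a subspace and a semidefinite cone of order at most $r$. None lies below $2^{1-r}$ or strictly between $1/2$ and $1$. For such pairs we also prove that a closed sum of polar cones, a positive angle (suitably defined), and a Lipschitz error bound are equivalent, and we find the exact worst-case order of alternating projections when they fail. The bound $2^{1-r}$ holds for the dual-polar pair too, whereas the gap and the closed-sum criterion do not.
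\end{abstract}

\maketitle

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \text{$\HH$ is a finite-dimensional real Hilbert space.}\ }
\]
The polar and dual cones of a cone $K$ are $K^\ominus:=\{w \mid \sup\innp{w,K}\le0\}$ and $K^\oplus:=-K^\ominus$, and $d_S$ is the distance to a set $S$. We use two measures of how a pair of cones meets.

\begin{definition}[\textbf{Dixmier angle and exponent}]
Let $K_1,K_2$ be nonempty convex cones in $\HH$. The cosine of their \emph{Dixmier angle} is
\[
c_0(K_1,K_2):=\sup\{\innp{x_1,x_2}\mid x_i\in K_i,\ \norm{x_i}\le1\}.
\]
If the cones are closed and $0<\gamma\le1$, the pair is \emph{$\gamma$-regular} when there is $\kappa>0$ such that
\begin{equation}\label{eq:reg}
(\forall x\in\HH)\qquad d_{K_1\cap K_2}(x)\le\kappa\,\norm{x}^{1-\gamma}\max\{d_{K_1}(x),d_{K_2}(x)\}^{\gamma}.
\end{equation}
The case $\gamma=1$ is \emph{linear regularity}. For semialgebraic cones there is a largest such $\gamma$ (see Section~\ref{sec:aux}). We call it the \emph{exponent} $\gamma(K_1,K_2)$.
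\end{definition}

For subspaces $M$ and $N$, the cosine of the Friedrichs angle is $c(M,N):=c_0(M\cap(M\cap N)^\perp,N\cap(M\cap N)^\perp)$. The linear theory is summarized by the following result.

\begin{fact}[{see \cite[Theorems~13 and 16]{D} and \cite{BB}}]\label{f:linear}
For closed subspaces $M,N$ of an arbitrary Hilbert space,
\[
M^\perp+N^\perp\text{ is closed}\iff c(M,N)<1\iff (M,N)\text{ is linearly regular}.
\]
Moreover, $c(M,N)=c(M^\perp,N^\perp)$ \textup{(Solmon)}.
\end{fact}

Neither half extends to general cones. Linear regularity implies that $K_1^\ominus+K_2^\ominus$ is closed \cite{BBL}, but Bauschke, Borwein, and Tseng \cite{BBT} disproved the converse in $\R^4$. Bauschke, Ouyang, and Wang \cite{BOW} identified the \emph{dual-polar pair} $(K_1^\oplus,K_2^\ominus)$ as the right substitute for $(M^\perp,N^\perp)$. They also showed that Solmon's identity fails for the conical Friedrichs angle of Deutsch and Hundal \cite{DH}. The purpose of these angles is to predict the speed of projection methods. It is therefore natural to look for a large class of cones on which that speed can be described completely.

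\begin{definition}[\textbf{hyperbolicity cone}]
A homogeneous polynomial $p$ of degree $r$ on a Euclidean space $V$ is \emph{hyperbolic} with respect to $e\in V$ if $p(e)>0$ and, for every $x\in V$, all roots of $t\mapsto p(te-x)$ are real. These roots are the \emph{eigenvalues} of $x$. The set $\Lambda(p,e)$ of all $x\in V$ without negative eigenvalues is a \emph{hyperbolicity cone of degree $r$}. For cones in $\HH$, we allow $V$ to be any subspace of $\HH$. The \emph{total degree} of a pair is the sum of its two degrees.
\end{definition}

Subspaces have degree $0$, second-order cones have degree $2$, and the cone $\mathbb{S}^r_+$ of positive semidefinite $r\times r$ matrices has degree $r$. All polyhedral and spectrahedral cones belong to the class. The benchmark for their exponents is the following theorem.

\begin{fact}[\textbf{Sturm} \cite{S}]\label{f:Sturm}
Every subspace $L$ of $\mathbb{S}^r$ satisfies $\gamma(\mathbb{S}^r_+,L)\ge2^{1-r}$, and equality can occur.
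\end{fact}

Louren\c{c}o \cite{L} extended Sturm's bound to symmetric cones. For hyperbolicity cones, Louren\c{c}o, Roshchina, and Saunderson \cite{LRS} proved linear regularity when $L$ is the span of a face. The general case does not reduce to Fact~\ref{f:Sturm}. The size of a matrix representation cannot be bounded in terms of the degree, and according to the recent preprints \cite{O1,O2} there may be no such representation, even with auxiliary variables.

\emph{Our goal is to list all exponents of pairs of hyperbolicity cones of a given total degree, and to decide how much of Fact~\ref{f:linear} holds for these pairs.} The list is expressed through a one-dimensional version of Reznick's mediated sets \cite{Rz}.

\begin{definition}[\textbf{the set $\Gamma_r$}]
A finite set $A$ with $\{0,1\}\subseteq A\subseteq[0,1]$ is \emph{mediated} if each element other than $0$ and $1$ is the midpoint of two distinct elements of $A$. For $r\ge1$, put
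\[
\boxed{\ \Gamma_r:=\{1\}\cup\bigcup_{A\text{ mediated},\ |A|\le r}\big\{\gamma>0\ \big|\ 2\gamma\in A,\ A\cap(0,\gamma)=\varnothing\big\}.\ }
\]
\end{definition}

The mediated sets with at most four points are $\{0,1\}$, $\{0,\frac12,1\}$, $\{0,\frac14,\frac12,1\}$, $\{0,\frac13,\frac23,1\}$, and $\{0,\frac12,\frac34,1\}$. Thus
\[
\Gamma_2=\{1,\tfrac12\},\qquad\Gamma_3=\{1,\tfrac12,\tfrac14\},\qquad
\Gamma_4=\{1,\tfrac12,\tfrac38,\tfrac13,\tfrac14,\tfrac16,\tfrac18\}.
\]
Our main result, Theorem~\ref{t:main}, states that \emph{the exponents of pairs of hyperbolicity cones of total degree at most $r$, in all dimensions together, are exactly the elements of $\Gamma_r$}. All of them occur for semidefinite cones of order at most $r$. In particular, Sturm's bound holds for every hyperbolicity cone, with the degree in place of the matrix size, and no exponent lies strictly between $1/2$ and $1$.

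We have not found this list in the literature, even for $\mathbb{S}^r_+$. The closest work concerns the size of solutions of semidefinite programs \cite{PT} and bounds on the convergence rate of the central path \cite{BM}. Mediated sets are also known to encode second-order cone representations of geometric means \cite{W}, and the same device produces our examples. The substance of the theorem is the converse: every pair of hyperbolicity cones with exponent below $1$ gives rise to a mediated set.

Section~\ref{sec:aux} contains background material. Section~\ref{sec:pos} proves the main theorem, a conical form of the equivalences in Fact~\ref{f:linear}, a bound for the dual-polar pair, and the resulting convergence rates. Section~\ref{sec:neg} shows by example what does not carry over.

We write $\Pro_S$ for the projector onto $S$. For a closed convex cone $K$, we set $\lin K:=K\cap(-K)$ and $T_K(z):=\overline{K+\R z}$ for $z\in K$, and $x\preceq y$ means $y-x\in K$. The cone is \emph{pointed} if $\lin K=\{0\}$. The interior of $\Lambda(p,e)$ is taken in $V$. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Other notation is as in \cite{BC}.

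\section{Auxiliary results}\label{sec:aux}

This section records the known results on which the proofs depend.

\begin{fact}[see \cite{BC,BOW}]\label{f:cones}
Let $K,K_1,K_2$ be nonempty closed convex cones in $\HH$.
\begin{enumerate}
\item $(K_1\cap K_2)^\ominus=\overline{K_1^\ominus+K_2^\ominus}$.
\item $d_{K^\oplus}(w)=\sup\{-\innp{w,h}\mid h\in K,\ \norm h\le1\}$ for all $w\in\HH$.
\item $c_0(K_1,K_2)<1$ if and only if $K_1\cap K_2=\{0\}$.
\item If $K_1$ and $K_2$ are polyhedral, then the pair is linearly regular \textup{(Hoffman; see \cite{BB})}.
\end{enumerate}
\end{fact}

\begin{fact}[\textbf{G{\aa}rding} \cite{G}; see also \cite{Re}]\label{f:Garding}
The set $K=\Lambda(p,e)$ is a closed convex cone. Its interior consists of the points whose eigenvalues are all positive, and it is the connected component of $\{p\ne0\}$ containing $e$. For every $x\in\inte K$, the polynomial $p$ is hyperbolic with respect to $x$, and $\Lambda(p,x)=K$.
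\end{fact}

\begin{fact}[\textbf{Helton--Vinnikov} \cite{HV}, in the form of \cite{LPR}]\label{f:HV}
Let $K=\Lambda(p,e)$ have degree $r$, let $x\in\inte K$, and let $z,h\in V$. Then there are real symmetric $r\times r$ matrices $Z,H$ such that
\[
(\forall\xi,\zeta,\eta\in\R)\qquad p(\xi x+\zeta z+\eta h)=p(x)\det(\xi I+\zeta Z+\eta H).
\]
In particular, $\xi x+\zeta z+\eta h\in K$ if and only if $\xi I+\zeta Z+\eta H\succeq0$.
\end{fact}

\begin{fact}[see \cite{BPR,vdD}]\label{f:sa}
Sets and maps defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. For small $\eps>0$, a semialgebraic function of $\eps$ is given by a convergent Puiseux series $\sum_{k\ge k_0}c_k\eps^{k/N}$.
\end{fact}

Hyperbolicity cones and their polars are semialgebraic. By homogeneity, \eqref{eq:reg} says that
\[
\omega(\eps):=\max\{d_{K_1\cap K_2}(x)\mid\norm x\le1,\ d_{K_1}(x)\le\eps,\ d_{K_2}(x)\le\eps\}
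\]
is $O(\eps^\gamma)$ as $\eps\downarrow0$. Compactness gives $\omega(\eps)\to0$. Hence, by Fact~\ref{f:sa}, the exponent of a semialgebraic pair exists, and
\begin{equation}\label{eq:omega}
\gamma:=\gamma(K_1,K_2)<1\quad\Longrightarrow\quad\omega(\eps)\asymp\eps^\gamma.
\end{equation}

In the next lemma, (i) describes the localization of a hyperbolic polynomial \cite{ABG,SC}, (ii) is facial exposedness \cite{Re}, and (iii) is a form of the theorem of \cite{LRS}. We derive all parts from Fact~\ref{f:HV}, because the matrix description is needed later.

\begin{lemma}\label{l:tangent}
Let $K=\Lambda(p,e)$ have degree $r$, let $z\in K$ have $m$ nonzero eigenvalues, and set $T:=T_K(z)$. There is $\kappa>0$ such that the following hold.
\begin{enumerate}
\item $p_z(x):=\lim_{t\to\infty}t^{-m}p(x+tz)$ is a hyperbolic polynomial of degree $r-m$, and $T=\Lambda(p_z,e)$. Moreover, $m=0$ if and only if $z\in\lin K$.
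\item If $h\in K\cap\lin T$, then $h\preceq tz$ for some $t>0$.
\item If $-tz\preceq h\preceq tz$ for some $t>0$, and $h+\delta e\in K$ with $\delta\ge0$, then $h+\kappa\delta z\in K$.
\item If $h\in T$, $\norm h\le1$, and $\tau\ge0$, then $z+\tau h+\kappa\tau^2e\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For $x\in\inte K$ and $v\in K$ we have $p(x+v)=p(x)\prod_i(1+\lambda_i)$, where the $\lambda_i\ge0$ are the eigenvalues of $v$ with respect to $x$. So $p$ is monotone on $\inte K$. Every $x\in\inte K$ lies between two positive multiples of $e$, and hence $t\mapsto p(x+tz)$ has degree exactly $m$. As $\inte K$ is open, the degree is at most $m$ for all $x\in V$. Thus $p_z$ is a homogeneous polynomial of degree $r-m$, positive on $\inte K$.

Take $Z,H$ as in Fact~\ref{f:HV}. Then $Z\succeq0$ has rank $m$. Let $Z_1$ be the restriction of $Z$ to its range, and let $H_0$ be the compression of $H$ to $\ker Z$. Comparing coefficients of $\zeta^m$ gives
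\begin{equation}\label{eq:loc}
p_z(\xi x+\eta h)=p(x)\det Z_1\,\det(\xi I+\eta H_0).
\end{equation}
So $p_z$ is hyperbolic. For the rest of the proof take $x=e$. We have $h\in T$ if and only if $h+\xi e\in K+\R z$ for all $\xi>0$. In terms of matrices this means $H_0\succeq0$, that is, $h\in\Lambda(p_z,e)$. The last assertion of (i) is clear.

Let $P$ be the projector onto the range of $Z$, and let $\mu$ be the least positive eigenvalue of $z$ (or $\mu=1$ if $m=0$). Then $Z\succeq\mu P$.

(ii): Here $H\succeq0$ and $H_0=0$, so $H=PHP\preceq\norm HZ/\mu$.

(iii): From $0\preceq tZ+H\preceq2tZ$ we get $H=PHP$. Hence $H\succeq-\delta I$ implies $H\succeq-\delta P\succeq-\delta Z/\mu$.

(iv): Let $\beta$ bound the moduli of the eigenvalues on the unit ball of $V$. Since $H_0\succeq0$, every unit vector $v\in\R^r$ satisfies
\[
\innp{v,(Z+\tau H)v}\ge\mu\norm{Pv}^2-3\beta\tau\norm{Pv}\ge-\frac{9\beta^2\tau^2}{4\mu}.\qedhere
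\]
\end{proof}

\begin{lemma}\label{l:span}
Let $K_1,K_2$ be hyperbolicity cones in $\HH$, and set $C:=K_1\cap K_2$ and $M:=\spn C$. Then $d_C\le\kappa\,(d_M+d_{K_1}+d_{K_2})$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
Distance functions are nonexpansive, so it suffices to consider $x\in M$. Write $K_i=\Lambda(p_i,e_i)$, put $\delta:=d_{K_1}(x)+d_{K_2}(x)$, and fix $z$ in the relative interior of $C$. Then $tz\pm x\in C$ for large $t$. Also $x+\kappa_1\delta e_i\in K_i$, with $\kappa_1$ independent of $x$. Lemma~\ref{l:tangent}(iii) gives $x+\kappa_2\delta z\in C$, with $\kappa_2$ independent of $x$.
\end{proof}

\section{Positive results}\label{sec:pos}

We first record the arithmetic of $\Gamma_r$.

\begin{lemma}\label{l:Gamma}
Every element of $\Gamma_r$ is a fraction with denominator at most $2^{r-1}$. Hence $\Gamma_r$ is a finite subset of $[2^{1-r},\frac12]\cup\{1\}$. Moreover, $2^{1-r}\in\Gamma_r$, and every rational number in $(0,\frac12]$ lies in some $\Gamma_r$.
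\end{lemma}

\begin{proof}
Let $A$ be mediated, and let $a\in\R^s$ list its $s\le r-2$ points in $(0,1)$. Choosing one midpoint relation for each point gives a system $(2I-P)a=v$, where $P$ and $v$ have entries in $\{0,1\}$. The matrix $P/2$ is substochastic. Its spectral radius is less than $1$, since from any point one reaches $0$ by repeatedly passing to the smaller endpoint. Therefore
\[
\det(2I-P)=2^s\exp\Big(-\sum_{k\ge1}\tfrac1k\operatorname{tr}(P/2)^k\Big)
\]
is an integer in $[1,2^s]$. By Cramer's rule it is a common denominator for $A$, which proves the first two claims. For the others, use the mediated sets $\{0,2^{2-r},\dots,\frac14,\frac12,1\}$ with $r\ge2$, and $\{0,\frac kN,\frac{k+1}N,\dots,1\}$ with $0<2k\le N$.
\end{proof}

The proof of the main theorem has two parts. We show that a hyperbolicity cone with a scaling symmetry obeys midpoint relations. We then obtain such a cone from any given pair by rescaling its nearly feasible points.

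\begin{definition}[\textbf{graded cones and flags}]
A \emph{grading} is a direct sum decomposition $V=\bigoplus_{b\in\R}V_b$, not necessarily orthogonal. Vectors in $V_b$ are \emph{pure of weight $b$}, and $x_{[b]}$ is the component of $x$ in $V_b$. For $t>0$ put $g_tx:=\sum_bt^bx_{[b]}$. The cone $K=\Lambda(p,e)$ is \emph{graded} if $p$ has a \emph{weight} $W$, meaning that $p\circ g_t=t^Wp$ for all $t>0$.

A \emph{flag} of $K$ is a sequence of pure vectors $z_1,\dots,z_s$ such that
\[
z_j\in K^{(j-1)},\qquad\text{where }K^{(0)}:=K\text{ and }K^{(j)}:=T_{K^{(j-1)}}(z_j).
\]
It is \emph{complete} if $K^{(s)}=V$. The term $z_j$ is \emph{essential} if $z_j\notin\lin K^{(j-1)}$, that is, if $K^{(j)}\ne K^{(j-1)}$.
\end{definition}

A graded cone satisfies $g_tK=K$, because its interior is a connected component of $\{p\neq0\}$. If $z\in K$ is pure of weight $a$, then $p_z$ has weight $W-ma$. So all cones $K^{(j)}$ are graded. We shall use the following observation twice:
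\begin{equation}\label{eq:split}
z\in V_a,\quad h\in V_b,\quad a\ne b,\quad z+h\in K\quad\Longrightarrow\quad h\in K.
\end{equation}
Indeed, $t^{a-b}z+h=t^{-b}g_t(z+h)\in K$ for all $t>0$, and $K$ is closed.

\begin{lemma}[\textbf{Jordan--H\"older property}]\label{l:JH}
Let $K$ be a graded hyperbolicity cone of degree $r$.
\begin{enumerate}
\item The nonzero components of any $u\in\inte K$, ordered by increasing weight, form a complete flag.
\item The set $A(K)$ of weights of the essential terms is the same for all complete flags, and $|A(K)|\le r$.
\item If $z\in K$ is pure of weight $a$, then $A(T_K(z))\subseteq A(K)$. If also $z\notin\lin K$, then $A(K)=\{a\}\cup A(T_K(z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $z_1,\dots,z_s$ be the components, with weights $b_1<\dots<b_s$. Suppose that $z_1,\dots,z_{j-1}$ is a flag. The cone $K^{(j-1)}$ contains $u$ and $-z_1,\dots,-z_{j-1}$. It therefore contains $v:=z_j+\dots+z_s$, and also $z_j=\lim_{t\downarrow0}t^{-b_j}g_tv$. Finally, $K^{(s)}$ contains $-u$ and has $u$ as an interior point, so it equals $V$.

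(ii) and (iii): Each essential term lowers the degree, so a flag has at most $r$ of them. For a given $K$, (iii) follows from (ii) by placing $z$ in front of a complete flag of $T_K(z)$. We prove (ii) by induction on $r$, the case $r=0$ being trivial.

Take two complete flags and delete their inessential terms. Let the first remaining terms be $z\in V_a$ and $h\in V_b$, and put $T':=\overline{K+\R z+\R h}$. This is the tangent cone of $T_K(z)$ at $h$, and also that of $T_K(h)$ at $z$. By induction, the first flag has the weight set $\{a\}\cup A(T_K(z))$. We claim that this set equals $\{a,b\}\cup A(T')$.

If $h\notin\lin T_K(z)$, the claim follows from (iii) for $T_K(z)$. Otherwise $T'=T_K(z)$, and $tz-h\in K$ for some $t$ by Lemma~\ref{l:tangent}(ii). Since $-h\notin K$, \eqref{eq:split} forces $a=b$, and the claim holds again. By symmetry, the second flag has the same weight set.
\end{proof}

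The following lemma is the key step. Its proof turns the curvature of $K$ along a tangent direction into a new variable of a hyperbolic polynomial.

\begin{lemma}[\textbf{midpoint lemma}]\label{l:mid}
Let $K=\Lambda(p,e)$ be graded. Let $z\in K\cap V_a$ and $h\in T_K(z)\cap V_b$, where $a\ne b$ and $h\notin K$. Then both $a$ and $2b-a$ belong to $A(K)$.
\end{lemma}

\begin{proof}
Put $T:=T_K(z)$. Since $T\ne K$, we have $z\notin\lin K$, and so $a\in A(K)$.

Let $r$ be the degree of $p$. Let $m$ be the number of nonzero eigenvalues of $z$ for $p$, and $k$ that of $h$ for $p_z$. Then $T':=T_T(h)$ is the cone of $p':=(p_z)_h$, which has degree $d:=r-m-k$. Expand
\[
p(x+\zeta z+\eta h)=\sum_{i=0}^m\sum_{l\ge0}c_{i,l}(x)\,\zeta^i\eta^l,
\]
and define a polynomial on $V\times\R$ by
\[
q(x,\sigma):=\sum_{j=0}^m c_{m-j,\,k+2j}(x)\,(-\sigma)^j.
\]
A nonzero $c_{i,l}$ is homogeneous of degree $r-i-l$ and has weight $W-ia-lb$, where $W$ is the weight of $p$. Hence $q$ is homogeneous of degree $d$. If we declare $(0,1)\in V\times\R$ to be pure of weight $2b-a$, then $q$ has weight $W-ma-kb$. Note also that $q(\cdot,0)=p'$.

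\emph{Step 1: a formula for $q$.} Let $x\in\inte K$, and take $Z,H$ from Fact~\ref{f:HV}. By \eqref{eq:loc}, and by the proof of Lemma~\ref{l:tangent}(i) applied to $p_z$ and $h$, the matrix $H_0$ is positive semidefinite of rank $k$. Split $\R^r$ into the range of $Z$, the range of $H_0$, and the kernel of $H_0$. Then
\[
Z=\begin{pmatrix}Z_1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
H=\begin{pmatrix}*&*&B\\ *&D&0\\B^{\mathsf T}&0&0\end{pmatrix},\qquad Z_1\succ0,\quad D\succ0.
\]
Multiply $I+t^2Z+tsH$ on both sides by $\operatorname{diag}(t^{-1}I,t^{-1/2}I,I)$. As $t\to\infty$, the result tends to
\[
\begin{pmatrix}Z_1&0&sB\\0&sD&0\\sB^{\mathsf T}&0&I\end{pmatrix}.
\]
Put $G_x:=B^{\mathsf T}Z_1^{-1}B\succeq0$, and note that $p'(x)=p(x)\det Z_1\det D$. Taking determinants gives
\[
\lim_{t\to\infty}t^{-2m-k}p(x+t^2z+tsh)=s^kp'(x)\det(I-s^2G_x).
\]
The limit is finite for all $(x,s)$ in an open set, so $c_{i,l}=0$ whenever $2i+l>2m+k$. Consequently,
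\begin{align}
t^{-2m-k}p(x+t^2z+tsh)&\to s^kq(x,-s^2)&&\text{as polynomials in $(x,s)$},\label{eq:q1}\\
q(\xi e,\sigma)&=p'(e)\det(\xi I+\sigma G_e)&&\text{for all $\xi,\sigma\in\R$}.\label{eq:q2}
\end{align}

\emph{Step 2: $q$ is hyperbolic with respect to $(e,0)$.} We have $q(e,0)=p'(e)>0$. If $\sigma<0$, then \eqref{eq:q1} exhibits the nonzero polynomial $\xi\mapsto q(x+\xi e,\sigma)$ as a limit of real-rooted polynomials. It is real-rooted by Hurwitz's theorem. The case $\sigma>0$ follows from $q(-x,-\sigma)=(-1)^dq(x,\sigma)$, and the case $\sigma=0$ from the hyperbolicity of $p'$. Thus $\widetilde K:=\Lambda(q,(e,0))$ is a graded hyperbolicity cone containing $T'\times\{0\}$.

\emph{Step 3: comparison of weights.} If $G_e=0$, then $B=0$ for $x=e$, and so $Z+\tau H\succeq0$ for small $\tau>0$. This would give $z+\tau h\in K$, and then $h\in K$ by \eqref{eq:split}. Hence $G_e\ne0$. By \eqref{eq:q2}, the eigenvalues of $(0,1)$ are those of $G_e$. Therefore $(0,1)\in\widetilde K\smallsetminus\lin\widetilde K$, and $2b-a\in A(\widetilde K)$.

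Identify $V$ with $V\times\{0\}$. By Lemma~\ref{l:JH}(i), the components of $e$ form a complete flag of both $T'$ and $\widetilde K$. Along this flag we have $T'^{(j)}\subseteq\widetilde K^{(j)}$, so a term that is inessential for $T'$ is inessential for $\widetilde K$. We conclude that $2b-a\in A(\widetilde K)\subseteq A(T')\subseteq A(K)$.
\end{proof}

\begin{proposition}\label{p:graded}
Let $K$ be a pointed graded hyperbolicity cone, let $A:=A(K)$, and let $u\in\inte K$.
\begin{enumerate}
\item If $V_b\ne\{0\}$, then $2b\in A+A$.
\item If $b\in A$, then $u_{[b]}\ne0$. If moreover $u_{[b]}\notin K$, then $b$ is the midpoint of two distinct elements of $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the complete flag $z_1,\dots,z_s$ formed by the components of $u$. Given $h\in V_b\smallsetminus K$, let $j\ge1$ be the first index with $h\in K^{(j)}$. Then $z_j$ is essential, so its weight $a$ lies in $A$. If $a\ne b$, then Lemma~\ref{l:mid} gives $2b-a\in A(K^{(j-1)})\subseteq A$.

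(i): Such an $h$ exists because $K$ is pointed. Whether or not $a=b$, we obtain $2b\in A+A$.

(ii): By Lemma~\ref{l:JH}(ii), $u_{[b]}$ is an essential term $z_i$. If it is not in $K$, take $h=z_i$. Since $z_i\in K^{(i-1)}$, we have $j<i$ and hence $a<b$.
\end{proof}

Next we attach a graded cone to a hyperbolicity cone and a subspace. The first step of the proof is the standard property of analytic centers (see, e.g., \cite{Gu}).

\begin{proposition}[\textbf{limit cone}]\label{p:limit}
Let $K=\Lambda(p,e)\subseteq V$ be pointed and of degree $r\ge1$, let $L$ be a subspace of $V$, and set
\[
S_\eps:=\{x\in L\mid\norm x\le1,\ x+\eps e\in K\}\qquad(0<\eps\le1).
\]
Then there are a grading of $V$, with weights in $[0,1]$ and with $L=\bigoplus_b(L\cap V_b)$, and a pointed graded hyperbolicity cone $\widehat K=\Lambda(\hat p,u)\subseteq V$ of degree $r$, such that the following hold.
\begin{enumerate}
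\item $u_{[b]}\in L$ for all $b<1$.
\item $\widehat K\cap L\cap V_b=\{0\}$ for all $b>0$.
\item If $L\cap V_b\ne\{0\}$, then $\max_{x\in S_\eps}\norm{x_{[b]}}\asymp\eps^b$ as $\eps\downarrow0$.
\item $L\cap V_0=\spn(K\cap L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a family of norms.} Choose semialgebraically a maximizer $x_\eps$ of $x\mapsto p(x+\eps e)$ on the compact convex set $S_\eps$, and put $y_\eps:=x_\eps+\eps e$. Since $0\in S_\eps$, we have $p(y_\eps)>0$ and so $y_\eps\in\inte K$. For $x\in S_\eps$, let $\lambda_i\ge0$ be the eigenvalues of $x+\eps e$ with respect to $y_\eps$. The derivative of $\log p$ at $y_\eps$ in the direction $x-x_\eps$ equals $\sum_i(\lambda_i-1)$, and it is nonpositive. Hence
\begin{equation}\label{eq:center}
(\forall x\in S_\eps)\qquad0\preceq x+\eps e\preceq ry_\eps.
\end{equation}
Define $\norm h_\eps:=\min\{t\ge0\mid-ty_\eps\preceq h\preceq ty_\eps\}$. This is the largest modulus of an eigenvalue of $h$ with respect to $y_\eps$, and it is a norm because $K$ is pointed. There is $\kappa>0$ such that
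\begin{align}
\kappa^{-1}\norm h\le\norm h_\eps&\le\kappa\eps^{-1}\norm h&&(h\in V),\label{eq:N1}\\
\norm x_\eps&\le r&&(x\in S_\eps),\label{eq:N2}\\
\norm h_\eps&\le r\norm h_{\theta\eps}&&(h\in V,\ 0<\theta\le1).\label{eq:N3}
\end{align}
Indeed, $y_\eps$ is bounded, and $\eps e\preceq ry_\eps$ by \eqref{eq:center}. This gives \eqref{eq:N1} and, together with \eqref{eq:center}, also \eqref{eq:N2}. Since $x_{\theta\eps}\in S_\eps$, we have $y_{\theta\eps}\preceq x_{\theta\eps}+\eps e\preceq ry_\eps$, which gives \eqref{eq:N3}.

\emph{Step 2: the grading.} By Fact~\ref{f:sa} and \eqref{eq:N1}, every $h\ne0$ satisfies $\norm h_\eps\asymp\eps^{-b}$ for some $b\in[0,1]$. The subspaces
\[
F_b:=\{h\in V\mid\norm h_\eps=O(\eps^{-b})\}
\]
increase with $b$, so only finitely many values $b$ occur. Put $F_{<b}:=\bigcup_{b'<b}F_{b'}$. Choose a complement of $L\cap F_{<b}$ in $L\cap F_b$, and extend it to a complement $V_b$ of $F_{<b}$ in $F_b$. Then $F_b=\bigoplus_{b'\le b}V_{b'}$ and $L=\bigoplus_b(L\cap V_b)$. We claim that
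\begin{equation}\label{eq:uniform}
\norm{g_\eps h}_\eps\asymp\norm h\qquad\text{as $\eps\downarrow0$, uniformly in $h\in V$.}
\end{equation}
The upper bound follows by expanding $h$ in a basis of pure vectors.

For the lower bound, choose semialgebraically a maximizer $h(\eps)$ of $\norm{g_\eps^{-1}h}$ subject to $\norm h_\eps\le1$. By \eqref{eq:N1} this curve is bounded, so
\[
h(\eps)=\sum_{k=0}^{N-1}\eps^{k/N}h_k+O(\eps)
\]
for some $N$ and $h_k\in V$. Fix $\theta\in(0,1]$. By \eqref{eq:N3} we have $\norm{h(\theta\eps)}_\eps\le r$, and by \eqref{eq:N1} the remainder is bounded in $\norm\cdot_\eps$. Hence $\sum_k\theta^{k/N}\eps^{k/N}h_k$ is bounded in $\norm\cdot_\eps$. Using $N$ distinct values of $\theta$ and inverting a Vandermonde matrix, we find that each $\norm{\eps^{k/N}h_k}_\eps$ is bounded. Thus $h_k\in F_{k/N}$, and $g_\eps^{-1}(\eps^{k/N}h_k)$ is bounded. The image of the remainder under $g_\eps^{-1}$ is also bounded, since all weights are at most $1$. So $g_\eps^{-1}h(\eps)$ is bounded, which proves \eqref{eq:uniform}.

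\emph{Step 3: the limit.} Put $u_\eps:=g_\eps^{-1}y_\eps$ and $p_\eps:=(p\circ g_\eps)/p(y_\eps)$. We have $\norm{y_\eps}_\eps=1$ and $|p_\eps(h)|\le\norm{g_\eps h}_\eps^r$. By \eqref{eq:uniform}, both families are bounded. Being semialgebraic, they have limits $u$ and $\hat p$ as $\eps\downarrow0$, and $\hat p(u)=1$.

Decompose $p$ into its parts of different weights. The nonzero limit $\hat p$ must be a multiple of the nonzero part of least weight, so $\hat p$ has a weight. By continuity of roots, $\hat p$ is hyperbolic with respect to $u$. Moreover, the eigenvalues of $h$ for $(\hat p,u)$ are the limits of the eigenvalues of $g_\eps h$ for $(p,y_\eps)$. By \eqref{eq:uniform}, they all vanish only if $h=0$. So $\widehat K:=\Lambda(\hat p,u)$ is graded and pointed.

\emph{Step 4: the four properties.} We first note that
\begin{equation}\label{eq:half}
v\in L,\quad\norm v\le1,\quad y_\eps+v\in K\quad\Longrightarrow\quad\tfrac12(x_\eps+v)\in S_\eps.
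\end{equation}

(i): We have $(u_\eps)_{[b]}=\eps^{-b}(x_\eps)_{[b]}+\eps^{1-b}e_{[b]}$. The first term lies in $L$, and the second tends to $0$.

(ii): Let $h\in\widehat K\cap L\cap V_b$ with $b>0$, and let $R>0$. The eigenvalues of $v:=R\eps^bh=g_\eps(Rh)$ with respect to $y_\eps$ have nonnegative limits. So $y_\eps+v\in K$ and $\norm v\le1$ for small $\eps$. By \eqref{eq:half} and \eqref{eq:N2}, $\norm v_\eps\le3r$. By \eqref{eq:uniform}, $R\norm h$ is bounded independently of $R$. Hence $h=0$.

(iii): The upper bound follows from \eqref{eq:N2} and \eqref{eq:uniform}. Now take $0\ne h\in L\cap V_b$ so short that $\norm h\le1$ and $\norm{\eps^bh}_\eps\le1$ for small $\eps$. By \eqref{eq:half}, both points $\frac12(x_\eps\pm\eps^bh)$ lie in $S_\eps$. Their difference is $\eps^bh$, which gives the lower bound.

(iv): By \eqref{eq:N2}, $K\cap L\subseteq F_0=V_0$. Conversely, let $z:=\lim_{\eps\downarrow0}y_\eps\in K\cap L$. If $h\in L\cap V_0$, then $-ty_\eps\preceq h\preceq ty_\eps$ for a fixed $t$ and all small $\eps$. Thus $tz\pm h\in K\cap L$, and $h\in\spn(K\cap L)$.
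\end{proof}

These two propositions yield the main theorem.

\begin{theorem}[\textbf{the exponents of hyperbolicity cones}]\label{t:main}
Let $r\ge1$.
\begin{enumerate}
\item If $K_1,K_2$ are hyperbolicity cones in $\HH$ of total degree at most $r$, then
\[
\gamma(K_1,K_2)\in\Gamma_r.
\]
In particular, either $\gamma(K_1,K_2)=1$ or $2^{1-r}\le\gamma(K_1,K_2)\le\frac12$.
\item Every element of $\Gamma_r$ equals $\gamma(\mathbb{S}^s_+,L)$ for some $s\le r$ and some subspace $L$ of $\mathbb{S}^s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Two subspaces have exponent $1$, and the sets $\Gamma_r$ increase with $r$. So we may assume that the total degree is exactly $r$.

We first reduce to one pointed cone and one subspace. Let $K_i=\Lambda(p_i,e_i)$ have span $E_i$. Then $K_1\times K_2$ is the hyperbolicity cone of $p_1(x_1)p_2(x_2)$ on $E_1\times E_2$. Let $V$ be the orthogonal complement of $\lin(K_1\times K_2)$ in $E_1\times E_2$. It meets the interior of $K_1\times K_2$, so $K:=(K_1\times K_2)\cap V$ is a pointed hyperbolicity cone $\Lambda(p,e)$ of degree $r$. Define
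\[
\Phi\colon E_1\cap E_2\to V\colon x\mapsto\Pro_V(x,x),
\]
and let $L$ be its range. Then $K_1\cap K_2=\Phi^{-1}(K\cap L)$. For $x\in E_1\cap E_2$ we have
\[
d_K(\Phi x)^2=d_{K_1}(x)^2+d_{K_2}(x)^2,\qquad d_{K\cap L}(\Phi x)\asymp d_{K_1\cap K_2}(x).
\]
A point within $\eps$ of $K_1$ and of $K_2$ is within $O(\eps)$ of $E_1\cap E_2$. Also, $d_K(v)$ is comparable to the least $\eps\ge0$ with $v+\eps e\in K$. It follows that $(K_1,K_2)$ is $\gamma$-regular if and only if $\max_{x\in S_\eps}d_{K\cap L}(x)=O(\eps^\gamma)$.

Now apply Proposition~\ref{p:limit}. By Lemma~\ref{l:span} for the pair $(K,L)$, we may replace $d_{K\cap L}$ in the last condition by the distance to $\spn(K\cap L)=L\cap V_0$. On $L$, this distance is comparable to $\sum_{b>0}\norm{x_{[b]}}$. So Proposition~\ref{p:limit}(iii) gives
\[
\gamma:=\gamma(K_1,K_2)=\min\big(\{1\}\cup\{b>0\mid L\cap V_b\ne\{0\}\}\big).
\]

Suppose that $\gamma<1$, and put $A:=A(\widehat K)$. Then $A\subseteq[0,1]$ and $|A|\le r$. Let $b\in A\cap(0,1)$. By Propositions~\ref{p:graded}(ii) and \ref{p:limit}(i), $u_{[b]}$ is a nonzero element of $L\cap V_b$. Hence $b\ge\gamma$. By Proposition~\ref{p:limit}(ii), $u_{[b]}\notin\widehat K$. Hence $b$ is the midpoint of two distinct elements of $A$.

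By Proposition~\ref{p:graded}(i), $2\gamma=a+a'$ with $a\le a'$ in $A$. We may assume $a<a'$: otherwise $\gamma\in A\cap(0,1)$, and the preceding paragraph supplies another representation. Then $a<\gamma$, so $a=0$ and $2\gamma=a'\in A$. The largest element of $A$ is positive and is not a midpoint of distinct elements, so it equals $1$. Thus $A$ is mediated, and $\gamma\in\Gamma_r$. The last assertion follows from Lemma~\ref{l:Gamma}.

(ii): For $\gamma=1$, take $s=1$ and $L=\{0\}$. Otherwise, let $A$ be mediated with $s:=|A|\le r$, $2\gamma\in A$, and $A\cap(0,\gamma)=\varnothing$. For $a\in A\cap(0,1)$, choose $a^-<a^+$ in $A$ with midpoint $a$. Index rows and columns by $A$, and define $L\subseteq\mathbb{S}^s$ by the equations
\[
X_{11}=0,\qquad X_{aa}=rX_{a^-a^+}\quad(0<a<1),\qquad X_{0a}=0\quad(0<a<2\gamma).
\]

Let $X\in L$ satisfy $\norm X\le1$ and $d_{\mathbb{S}^s_+}(X)\le\eps\le1$. Then $Y:=X+2\eps I\succeq\eps I$, and therefore
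\[
Y_{00}\le3,\qquad Y_{11}=2\eps,\qquad Y_{aa}\le(r+2)\sqrt{Y_{a^-a^-}Y_{a^+a^+}}\quad(0<a<1).
\]
Fix $\kappa>0$ with $\kappa(a^+-a)^2>\log(r+2)$ for all $a\in A\cap(0,1)$. The function $\ell(a):=\log(\eps^{-a}Y_{aa})+\kappa a^2$ then satisfies $2\ell(a)<\ell(a^-)+\ell(a^+)$. So it attains its maximum over $A$ at $0$ or $1$, where it is at most $\log3+\kappa$. Hence $Y_{aa}=O(\eps^a)$, and $X_{aa'}=O(\eps^{(a+a')/2})$.

Since $A\cap(0,\gamma)=\varnothing$ and $X_{0a}=0$ for $0<a<2\gamma$, every entry of $X$ other than $X_{00}$ is $O(\eps^\gamma)$. Also $X_{00}\ge-\eps$. Thus $\mathbb{S}^s_+\cap L$ is the ray generated by the matrix unit $E_{00}$, and the pair is $\gamma$-regular.

For the reverse bound, let $U$ be the symmetric matrix with unit diagonal whose other entries equal $1/r$, except that $U_{0a}=U_{a0}=0$ for $0<a<2\gamma$. It is diagonally dominant, hence positive semidefinite. With $\Delta:=\operatorname{diag}(\eps^{a/2})_{a\in A}$, the matrix $X:=\Delta U\Delta-\eps E_{11}$ is bounded, lies in $L$, and is within $\eps$ of $\mathbb{S}^s_+$. Its entry $X_{0,2\gamma}$ equals $\eps^\gamma/r$, so no larger exponent is possible.
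\end{proof}

The same list governs the affine systems of hyperbolic programming.

\begin{corollary}[\textbf{affine sections}]
Let $K$ be a hyperbolicity cone in $\HH$ of degree $r\ge1$, let $\mathcal A$ be an affine subspace that meets $K$, and set $\gamma:=\gamma(K,\spn\mathcal A)\in\Gamma_r$. On every bounded set, $d_{K\cap\mathcal A}\le\kappa\max\{d_K,d_{\mathcal A}\}^\gamma$ for some $\kappa>0$. If $\gamma<1$, then no larger exponent is valid in any neighborhood of any point of $K\cap\mathcal A$.
\end{corollary}

\begin{proof}
Put $L:=\spn\mathcal A$, $C:=K\cap L$, and $M:=\spn C$. If $0\in\mathcal A$, let $\nu$ be the identity. Otherwise $\mathcal A=\{v\in L\mid\ell(v)=1\}$ for a linear form $\ell$, and we let $\nu(v):=v/\ell(v)$.

For the upper bound, it suffices to treat bounded $x\in\mathcal A$ with $d_C(x)$ small. Then $\nu(\Pro_Cx)\in K\cap\mathcal A$ is within $O(d_C(x))$ of $x$, and \eqref{eq:reg} applies.

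Let $\gamma<1$. By \eqref{eq:omega} and Lemma~\ref{l:span}, there are $v_\eps\in L$ with $\norm{v_\eps}\le1$, $d_K(v_\eps)=O(\eps)$, and $d_M(v_\eps)\asymp\eps^\gamma$. Given $\bar x\in K\cap\mathcal A$, fix a small $\delta>0$. The points $\nu(\bar x+\delta v_\eps)\in\mathcal A$ are close to $\bar x$ and within $O(\eps)$ of $K$. Their distance to $M\supseteq K\cap\mathcal A$ has order $\eps^\gamma$.
\end{proof}

We return to Fact~\ref{f:linear}. For subspaces, intersecting with $(M\cap N)^\perp$ has the same effect as projecting onto it. For cones, it is the projection that gives a useful angle. The implication (i)$\Rightarrow$(ii) below is essentially Pataki's necessary condition for closedness \cite{P}, the implication (ii)$\Rightarrow$(iii) rests on the theorem of \cite{LRS}, and (iii)$\Rightarrow$(i) is known \cite{BBL}. The equivalence with (iv) comes from Theorem~\ref{t:main}.

\begin{theorem}[\textbf{closed-sum theorem}]\label{t:closed}
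Let $K_1,K_2$ be hyperbolicity cones in $\HH$, and set $C:=K_1\cap K_2$. The following are equivalent.
\begin{enumerate}
\item $K_1^\ominus+K_2^\ominus$ is closed.
\item $c_0(\Pro_{C^\perp}K_1,\Pro_{C^\perp}K_2)<1$.
\item $(K_1,K_2)$ is linearly regular.
\item $(K_1,K_2)$ is $\gamma$-regular for some $\gamma>\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $M:=\spn C$ and $T_i:=\overline{K_i+M}=M+\overline{\Pro_{C^\perp}K_i}$. By Fact~\ref{f:cones}(iii), condition (ii) is equivalent to
\begin{equation}\label{eq:TM}
T_1\cap T_2=M.
\end{equation}

``(i)$\Rightarrow$(ii)'': Let $w\in M^\perp$. By (i) and Fact~\ref{f:cones}(i), $w=w_1+w_2$ with $w_i\in K_i^\ominus$. Both $w_i$ are nonpositive on $C$, and their sum vanishes there. So $w_i\perp M$, whence $w_i\in T_i^\ominus$. Thus $M^\perp\subseteq(T_1\cap T_2)^\ominus$, which gives \eqref{eq:TM}.

``(ii)$\Rightarrow$(iii)'': The function $d_{T_1}+d_{T_2}$ is positively homogeneous and invariant under translation by $M$. By \eqref{eq:TM}, it is positive on the unit sphere of $M^\perp$. Hence $d_M\le\kappa(d_{T_1}+d_{T_2})\le\kappa(d_{K_1}+d_{K_2})$ for some $\kappa$. Now use Lemma~\ref{l:span}.

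``(iii)$\Rightarrow$(i)'': If $w\in C^\ominus$, then $\innp{w,\cdot}\le\norm wd_C\le\kappa(d_{K_1}+d_{K_2})$ for some $\kappa$. By the sum rule, $w\in\kappa\,\partial d_{K_1}(0)+\kappa\,\partial d_{K_2}(0)\subseteq K_1^\ominus+K_2^\ominus$. So this sum equals $C^\ominus$.

``(iii)$\Leftrightarrow$(iv)'': This is Theorem~\ref{t:main}(i).
\end{proof}

The exponent determines the worst-case speed of alternating projections. The upper estimate below is the argument of \cite{BLY}, which was applied to semidefinite systems in \cite{DLW}.

\begin{corollary}[\textbf{alternating projections}]\label{c:AP}
Let $K_1,K_2$ be hyperbolicity cones in $\HH$ of total degree at most $r$, where $r\ge1$. Set $C:=K_1\cap K_2$, $\gamma:=\gamma(K_1,K_2)$, and
\[
\rho_n:=\sup_{\norm x\le1}d_C\big((\Pro_{K_1}\Pro_{K_2})^nx\big).
\]
If $K_1^\ominus+K_2^\ominus$ is closed, then $\rho_n$ decays geometrically. Otherwise $\gamma\in\Gamma_r\smallsetminus\{1\}$, and
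\[
\rho_n\asymp n^{-\gamma/(2-2\gamma)},\qquad\text{where}\quad\frac1{2^r-2}\le\frac{\gamma}{2-2\gamma}\le\frac12.
\]
\end{corollary}

\begin{proof}
Let $x_n:=(\Pro_{K_1}\Pro_{K_2})^nx_0$ with $\norm{x_0}\le1$, and put $s_n:=d_C(x_n)^2$. For $n\ge1$ we have $x_n\in K_1$ and $\norm{x_n}\le1$. Firm nonexpansiveness and \eqref{eq:reg} give a constant $\delta>0$ with
\begin{equation}\label{eq:rec}
s_{n+1}\le s_n-d_{K_2}(x_n)^2\le s_n-\delta s_n^{1/\gamma}.
\end{equation}
By Theorem~\ref{t:closed}, the sum is closed exactly when $\gamma=1$, and then \eqref{eq:rec} is geometric decay. Let $\gamma<1$ and $\theta:=1/\gamma-1$. As long as $s_{n+1}>0$, \eqref{eq:rec} implies $s_{n+1}^{-\theta}\ge s_n^{-\theta}+\delta\theta$. This proves the upper bound.

By \eqref{eq:omega}, there is $c>0$ such that for every small $\eps$ we can choose $x_0\in K_1$ and $v\in K_2$ with $\norm{x_0}\le1$, $\norm{x_0-v}\le\eps$, and $d_C(x_0)\ge c\eps^\gamma$. Put $y_n:=\Pro_{K_2}x_n$. Since $\innp{x_n-y_n,y_n-v}\ge0$,
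\begin{align*}
\norm{x_n-x_0}^2&\ge\norm{y_n-x_0}^2+2\innp{x_n-y_n,v-x_0}+\norm{x_n-y_n}^2\\
&\ge\norm{y_n-x_0}^2-\eps^2\ \ge\ \norm{x_{n+1}-x_0}^2-\eps^2.
\end{align*}
Hence $\norm{x_n-x_0}\le\eps\sqrt n$, and $\rho_n\ge c\eps^\gamma-\eps\sqrt n$. For large $n$, choose $\eps^{1-\gamma}=c/(2\sqrt n)$.
\end{proof}

For instance, in total degree at most $4$ the sublinear worst-case orders are exactly $n^{-1/2}$, $n^{-3/10}$, $n^{-1/4}$, $n^{-1/6}$, $n^{-1/10}$, and $n^{-1/14}$.

The polar of a hyperbolicity cone need not be a hyperbolicity cone, so the dual-polar pair requires its own argument. We use facial reduction, as Sturm did in \cite{S}.

\begin{theorem}[\textbf{the dual-polar pair}]\label{t:dual}
Let $K_1,K_2$ be hyperbolicity cones in $\HH$ of total degree at most $r$, where $r\ge1$. Then $\gamma(K_1^\oplus,K_2^\ominus)\ge2^{1-r}$. If $(K_1,K_2)$ is linearly regular, then $\gamma(K_1^\oplus,K_2^\ominus)\ge\frac12$.
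\end{theorem}

\begin{proof}
Put $C:=K_1\cap K_2$, and note that $K_1^\oplus\cap K_2^\ominus=(K_1-K_2)^\oplus$.

Suppose first that $C$ is a subspace. Then $K_i=C+K_i'$ with $K_i':=K_i\cap C^\perp$, and $c:=c_0(K_1',K_2')<1$. Every $h\in K_1-K_2$ has the form $h=v+h_1-h_2$ with $v\in C$ and $h_i\in K_i'$, and
\[
\norm h^2\ge\norm v^2+(1-c)(\norm{h_1}^2+\norm{h_2}^2).
\]
For any $w$ we have $-\innp{w,h}\le\norm{v+h_1}\,d_{K_1^\oplus}(w)+\norm{h_2}\,d_{K_2^\ominus}(w)$. By Fact~\ref{f:cones}(ii), the dual-polar pair is linearly regular in this case.

Next, let $z\in C$ be arbitrary and put $T_i:=T_{K_i}(z)$. We claim that
\begin{equation}\label{eq:halving}
\gamma(K_1^\oplus,K_2^\ominus)\ge\tfrac12\,\gamma(T_1^\oplus,T_2^\ominus).
\end{equation}
The two pairs have the same intersection, because every element of $K_1^\oplus\cap K_2^\ominus$ is orthogonal to $z$. Let $\norm w\le1$, and suppose that the projections $w_1$ and $w_2$ of $w$ onto $K_1^\oplus$ and $K_2^\ominus$ are within $\eps$ of $w$. Then $0\le\innp{w_1,z}\le\innp{w_1-w_2,z}\le2\eps\norm z$. Lemma~\ref{l:tangent}(iv) with $\tau=\sqrt\eps$ gives $-\innp{w_1,h}\le\kappa\sqrt\eps$ for all $h\in T_1$ with $\norm h\le1$, where $\kappa$ is independent of $w$ and $\eps$. So $d_{T_1^\oplus}(w)=O(\sqrt\eps)$ by Fact~\ref{f:cones}(ii). In the same way, $d_{T_2^\ominus}(w)=O(\sqrt\eps)$. This proves \eqref{eq:halving}.

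The first assertion follows by induction on $r$. For $r=1$ all cones involved are polyhedral, and Fact~\ref{f:cones}(iv) applies. If $r\ge2$ and $C$ is not a subspace, choose $z\in C$ with $-z\notin C$. Then $(T_1,T_2)$ has total degree at most $r-1$, and we use \eqref{eq:halving}.

For the second assertion, take $z$ in the relative interior of $C$. Then $T_i=\overline{K_i+\spn C}$, so $T_1\cap T_2$ is a subspace by \eqref{eq:TM}. The first part of the proof gives $\gamma(T_1^\oplus,T_2^\ominus)=1$, and \eqref{eq:halving} applies again.
\end{proof}

The Douglas--Rachford method depends on both pairs at once. As in \cite{BLT}, H\"older regularity gives a rate.

\begin{corollary}[\textbf{Douglas--Rachford}]
Let $K_1,K_2$ be hyperbolicity cones in $\HH$ of total degree at most $r$, where $r\ge2$. Let $F$ be the fixed point set of $R:=\operatorname{Id}-\Pro_{K_1}+\Pro_{K_2}(2\Pro_{K_1}-\operatorname{Id})$. Then
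\[
\sup_{\norm x\le1}d_F(R^nx)=O\big(n^{-1/(2^r-2)}\big).
\]
\end{corollary}

\begin{proof}
By Moreau's decomposition, $F$ contains $(K_1\cap K_2)+(K_1^\ominus\cap K_2^\oplus)$. Let $\norm x\le1$, and write $x=a+a^*$ and $a-a^*=b+b^*$ for the Moreau decompositions with respect to $K_1$ and $K_2$. Then $x-Rx=a-b=a^*+b^*$. So $d_{K_2}(a)$ and $d_{K_2^\oplus}(a^*)$ are at most $\norm{x-Rx}$. Theorems~\ref{t:main} and \ref{t:dual} give $d_F(x)\le\kappa\norm{x-Rx}^{\gamma}$ with $\gamma=2^{1-r}$. Since $R$ is firmly nonexpansive and fixes $0$, the numbers $s_n:=d_F(R^nx)^2$ satisfy $s_{n+1}\le s_n-\delta s_n^{1/\gamma}$ for some $\delta>0$. Conclude as in Corollary~\ref{c:AP}.
\end{proof}

\section{Negative results}\label{sec:neg}

The bound $2^{1-r}$ in Theorem~\ref{t:dual} cannot be raised, by Fact~\ref{f:Sturm} and the self-duality of $\mathbb{S}^r_+$. The first example shows that the bound $\frac12$ is sharp as well. It also explains the choice of angle in Theorem~\ref{t:closed}.

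\begin{example}[\textbf{the exponent is not self-dual}]
In $\R^3$, let
\[
K_1:=\Big\{x\ \Big|\ x_3\ge\sqrt{x_1^2+x_2^2}\Big\},\qquad K_2:=\{x\mid x_1=x_3\}.
\]
Then $C:=K_1\cap K_2=\R_+(1,0,1)$. The point $(1,\tau,1)\in K_2$ is at distance $|\tau|$ from $C$ and within $O(\tau^2)$ of $K_1$. Since $\Gamma_2=\{1,\frac12\}$, we get $\gamma(K_1,K_2)=\frac12$.

The dual-polar pair consists of $K_1$ and the line $\R(-1,0,1)$. Its intersection spans that line, so it is linearly regular by Lemma~\ref{l:span}. Its own dual-polar pair is $(K_1,K_2)$. Thus the value $\frac12$ in Theorem~\ref{t:dual} is attained.

The Friedrichs cosine used in \cite{DH,BOW} is $c_0(K_1\cap C^\ominus,K_2\cap C^\ominus)$. Here it equals $0$, because $K_1\cap C^\ominus=\R_+(-1,0,1)$ is orthogonal to $K_2$. It therefore cannot replace the cosine in Theorem~\ref{t:closed}(ii).
\end{example}

The second example shows that the gap and the closed-sum theorem fail for polars of hyperbolicity cones, and hence for semialgebraic cones in general. It is a spectrahedral relative of the example in \cite{BBT}.

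\begin{example}[\textbf{a closed sum with exponent $2/3$}]\label{ex:23}
In $\R^5$, let $K_2:=\R(0,0,0,0,1)$, and let $K_1$ be defined by
\[
\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}x_1&x_3\\x_3&x_4\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}x_5&x_2\\x_2&x_4\end{pmatrix}\succeq0.
\]
All three matrices are positive definite at $(2,0,1,1,1)$, so $K_1$ is a hyperbolicity cone of degree $6$.

Let $D$ be the closed cone defined by the first two inequalities. On $D$, $x_4=0$ forces $x_2=0$. So the third inequality can always be met by increasing $x_5$, and $K_1-K_2=D$. Hence the sum of the polars of $K_1^\oplus$ and $K_2^\ominus$, which is $-D$, is closed. Nevertheless,
\[
\gamma(K_1^\oplus,K_2^\ominus)=\tfrac23.
\]

To see this, note that $K_1^\oplus\cap K_2^\ominus=D^\oplus$ and $d_{K_2^\ominus}(w)=|w_5|$. Let $w\in K_1^\oplus$ with $\norm w\le1$ and $|w_5|\le\eps\le1$, and put $\delta:=\eps^{2/3}$. Every $h\in D$ with $\norm h\le1$ satisfies $h_2^2\le\sqrt{h_4}\le\delta^{-1/2}(h_4+\delta)$. Thus $h+(0,0,0,\delta,1+\delta^{-1/2})\in K_1$, and $-\innp{w,h}\le3\eps^{2/3}$. By Fact~\ref{f:cones}(ii), the exponent is at least $\frac23$.

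Conversely, $w:=(0,-2\sqrt\eps,0,1,\eps)$ lies in $K_1^\oplus$ by the third inequality. With $\tau:=\eps^{1/6}$, the point $h:=(1,\tau,\tau^2,\tau^4,0)$ lies in $D$, and $\innp{w,h}=-\eps^{2/3}$. So the exponent is at most $\frac23$.
\end{example}

By Example~\ref{ex:23}, dual-polar pairs have exponents that lie in no $\Gamma_r$. We leave their classification open.

\begin{question}
Fix $r$, and let $(K_1,K_2)$ range over all pairs of hyperbolicity cones of total degree at most $r$, in all dimensions. Which values does $\gamma(K_1^\oplus,K_2^\ominus)$ take? Are there finitely many?
\end{question}

\begin{thebibliography}{99}

\bibitem{ABG} M.~F. Atiyah, R. Bott, and L. G{\aa}rding, Lacunas for hyperbolic differential operators with constant coefficients I, \emph{Acta Math.} 124 (1970), 109--189.

\bibitem{BM} S. Basu and A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate, \emph{SIAM J. Appl. Algebra Geom.} 6 (2022), 299--318.

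\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BB} H.~H. Bauschke and J.~M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.} 38 (1996), 367--426.

\bibitem{BBL} H.~H. Bauschke, J.~M. Borwein, and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, \emph{Math. Program.} 86 (1999), 135--160.

\bibitem{BBT} H.~H. Bauschke, J.~M. Borwein, and P. Tseng, Bounded linear regularity, strong CHIP, and CHIP are distinct properties, \emph{J. Convex Anal.} 7 (2000), 395--412.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BOW} H.~H. Bauschke, H. Ouyang, and X. Wang, On angles between convex cones, arXiv:2105.05972 (2021).

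\bibitem{BLT} J.~M. Borwein, G. Li, and M.~K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, \emph{SIAM J. Optim.} 27 (2017), 1--33.

\bibitem{BLY} J.~M. Borwein, G. Li, and L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, \emph{SIAM J. Optim.} 24 (2014), 498--527.

\bibitem{D} F. Deutsch, The angle between subspaces of a Hilbert space, in \emph{Approximation Theory, Wavelets and Applications}, Kluwer, 1995, 107--130.

\bibitem{DH} F. Deutsch and H. Hundal, The rate of convergence for the cyclic projections algorithm II: norms of nonlinear operators, \emph{J. Approx. Theory} 142 (2006), 56--82.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DLW} D. Drusvyatskiy, G. Li, and H. Wolkowicz, A note on alternating projections for ill-posed semidefinite feasibility problems, \emph{Math. Program.} 162 (2017), 537--548.

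\bibitem{G} L. G{\aa}rding, An inequality for hyperbolic polynomials, \emph{J. Math. Mech.} 8 (1959), 957--965.

\bibitem{Gu} O. G\"uler, Hyperbolic polynomials and interior point methods for convex programming, \emph{Math. Oper. Res.} 22 (1997), 350--377.

\bibitem{HV} J.~W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007), 654--674.

\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo, and M.~V. Ramana, The Lax conjecture is true, \emph{Proc. Amer. Math. Soc.} 133 (2005), 2495--2499.

\bibitem{L} B.~F. Louren\c{c}o, Amenable cones: error bounds without constraint qualifications, \emph{Math. Program.} 186 (2021), 1--48.

\bibitem{LRS} B.~F. Louren\c{c}o, V. Roshchina, and J. Saunderson, Hyperbolicity cones are amenable, \emph{Math. Program.} 204 (2024), 753--764.

\bibitem{O1} OpenAI, A nonspectrahedral hyperbolicity cone, preprint, September 2026, \texttt{github.com/openai/math}.

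\bibitem{O2} OpenAI, Hyperbolicity cones without semidefinite lifts, preprint, October 2026, \texttt{github.com/openai/math}.

\bibitem{P} G. Pataki, On the closedness of the linear image of a closed convex cone, \emph{Math. Oper. Res.} 32 (2007), 395--412.

\bibitem{PT} G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, \emph{SIAM J. Optim.} 34 (2024), 977--1005.

\bibitem{Re} J. Renegar, Hyperbolic programs, and their derivative relaxations, \emph{Found. Comput. Math.} 6 (2006), 59--79.

\bibitem{Rz} B. Reznick, Forms derived from the arithmetic-geometric inequality, \emph{Math. Ann.} 283 (1989), 431--464.

\bibitem{SC} J. Saunderson and V. Chandrasekaran, Terracini convexity, \emph{Math. Program.} 198 (2023), 399--441.

\bibitem{S} J.~F. Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.} 10 (2000), 1228--1248.

\bibitem{W} J. Wang, Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation, \emph{SIAM J. Optim.} 34 (2024), 1490--1514.

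\end{thebibliography}

\end{document}
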